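# A linear-time approximation scheme for the Kalai-Smorodinsky solution over the whole Pareto front of the Bi-objective Spanning Tree Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen, Nguyen, Nguyen and Vu compute a Kalai-Smorodinsky (KS) solution of the Bi-objective Spanning Tree Problem in weakly polynomial time, but they search only among supported solutions. This restriction can lose a factor arbitrarily close to 2, and the unrestricted problem is NP-hard. For every fixed $\varepsilon>0$, we give a deterministic algorithm that finds a spanning tree whose KS value is at most $1+\varepsilon$ times the optimum over *all* spanning trees. It takes the time of a constant number of minimum spanning tree computations, which is linear on a word RAM when the weights fit in a word. The constant is $2^{\mathrm{poly}(1/\varepsilon)}$. The error is relative to the distance from the Utopia point, which may be arbitrarily small compared with the objective values. The scheme extends to the bases of any matroid given by an independence oracle. In that setting, a superpolynomial dependence on $1/\varepsilon$ is unavoidable.

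**Keywords:** Bi-objective Spanning Tree Problem · Kalai-Smorodinsky solution · Min-max regret · Approximation scheme

## 1 Introduction

In the Bi-objective Spanning Tree Problem (BSTP), each edge of a connected graph with $n$ nodes and $m$ edges has a cost and a time in $\{1,\dots,W\}$. Both totals are to be minimized. An efficient tree is *supported* if it is a Minimum Spanning Tree (MST) for some convex combination of the two weights. Weighted sums cannot reach the other efficient trees, although one of them may be the best compromise.

The Kalai-Smorodinsky (KS) solution [14, 16] gives one meaning to "best compromise". Each objective is measured from its minimum and divided by its range on the Pareto front, and the larger of the two ratios is minimized. Nguyen, Nguyen, Nguyen and Vu [17] applied this concept to the BSTP. Their main result [17, Theorem 2] is a binary search over supported solutions that uses $O(\log(nW))$ MST computations. They leave open the design of an efficient algorithm for the whole Pareto front.

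In this paper, we remove the restriction to supported solutions and the logarithmic factor together. The price is a factor $1+\varepsilon$, and some such loss is necessary unless P = NP. For fixed $\varepsilon$, our algorithm is deterministic and takes the time of $O(1)$ MST computations. It can also approximate every efficient solution to within an $\varepsilon$-fraction of the Utopia-Nadir range, and it works for all matroids.

To our knowledge, this is the first linear-time approximation scheme for the problem on graphs, and the first approximation scheme for it on general matroids. Its dependence on $\varepsilon$ is $2^{\mathrm{poly}(1/\varepsilon)}$. For graphs and very small $\varepsilon$, the algebraic schemes recalled in Section 2.1 therefore remain faster.

Section 2 reviews earlier work and defines the problem. Section 3 constructs the algorithm and proves the main result, Theorem 2. Section 4 discusses the dependence on $\varepsilon$, and Section 5 concludes.

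## 2 Kalai-Smorodinsky solution over the whole Pareto front

### 2.1 Related problems: A literature review

Searching among supported trees is a parametric MST problem. The analogous search for constrained spanning trees takes near-linear time [20], and such searches take linear time on planar graphs [8]. By Proposition 1 below, no supported tree can be guaranteed to come within a factor smaller than 2 of the KS value.

Approximation schemes for multi-objective and budgeted trees and matroid bases do reach unsupported solutions [3, 6, 10, 12, 19, 20]. Their error is a fraction of the *total* weight, so it gives no bound on the KS value, in which the minimum has been subtracted. The combinatorial schemes use the fact that a solution contains few heavy elements. This fact does not help after the subtraction, since every edge may be much heavier than the permitted error.

The closest earlier work is that of Aissi, Bazgan and Vanderpooten [1, 2]. After scaling, the KS problem is a min-max regret problem [15] with two scenarios, and they give fully polynomial approximation schemes for min-max regret spanning trees. These schemes use the matrix-tree theorem. They compute determinants of order $n-1$ with polynomial entries, so their running time is far from linear and they do not apply to general matroids.

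We borrow several ideas: shifted grids [13], merging two bases by symmetric exchanges [4], and the cut and cycle rules for efficient trees [21]. Our splitting of an exchange into parts of almost constant weight is inspired by the proximity theory of Eisenbrand, Rohwedder and Węgrzycki [7]. Their bounds depend on the size of the weights, whereas the bounds in Theorem 1 depend only on $\varepsilon$.

### 2.2 KS solution for BSTP and for matroids

Let $E$ be the edge set, with parallel edges allowed, and let $c,t$ be the two weight vectors. For a vector $w$, write $w(T)=\sum_{e\in T}w_e$. The *regret* of a spanning tree $T$ is
$$R_w(T)=w(T)-\min_{T'}w(T').$$

As in [17], put $P=R_c$ and $Q=R_t$. Let $P_{\max}$ be the least value of $P$ among trees with $Q=0$, and define $Q_{\max}$ symmetrically. Two lexicographic MST computations give these numbers. We assume that they are positive, since otherwise one tree minimizes both objectives.

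**Definition 1.** The *KS value* of $T$ is $\rho(T)=\max\{P(T)/P_{\max},\,Q(T)/Q_{\max}\}$. Its minimum over all spanning trees is $\rho^*$, and its minimum over supported efficient trees is $\rho_{SE}$.

**Proposition 1.** *We have $\rho_{SE}\le2\rho^*$, and the constant 2 cannot be lowered. Computing either $\rho^*$ or $\rho_{SE}$ is NP-hard.*

*Proof.* Let $\mu=\min_T\,(P(T)/P_{\max}+Q(T)/Q_{\max})$. A minimizer is supported and efficient, so
$$0<\rho^*\le\rho_{SE}\le\mu\le2\rho^*.\tag{1}$$
For $k\ge 2$, take three parallel edges with weights $(1,2k+1)$, $(2k+1,1)$ and $(k+2,k+2)$. The third is unsupported, so $\rho_{SE}=1$ and $\rho^*=(k+1)/(2k)$.

Hardness follows from the standard reduction from Partition. Given $a_1,\dots,a_k$, take a path whose $i$-th link consists of two parallel edges with weights $(1+a_i,1)$ and $(1,1+a_i)$. Every tree is supported and efficient. The value $1/2$ is attained exactly when the numbers split into two parts of equal sum. □

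The definition in [17] admits all supported solutions. Unless P = NP, the polynomial-time theorem there must thus be read as concerning the extreme ones, that is, the vertices of the convex hull.

From now on, $\mathcal M$ is a matroid on $E$ with rank function $r$ and $|E|=m$. Definition 1 applies to its bases, which for the BSTP are the spanning trees. A *swap* replaces one element of a base so that the result is a base. Let $\prec_w$ order $E$ by $w$, with ties broken by a fixed numbering. Let $T(w)$ be the greedy base for this order, and put $\operatorname{def}_T(A)=r(A)-|T\cap A|$. We use four standard facts [18].

- **(M1)** An element belongs to $T(w)$ if and only if its $\prec_w$-predecessors do not span it. The base $T(w)$ minimizes $w$ and every vector obtained by applying a nondecreasing function to the entries of $w$.
- **(M2)** For bases $A,B$ and $I\subseteq B\setminus A$, there is $J\subseteq A\setminus B$ such that $(A\setminus J)\cup I$ and $(B\setminus I)\cup J$ are bases [11].
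- **(M3)** The bases that minimize a given vector are the bases of a matroid.
- **(M4)** If $z$ is an integer vector, then $R_z(T)=\sum_{\theta\in\mathbb Z}\operatorname{def}_T(\{e:z_e\le\theta\})$.

Arithmetic on integers of $O(\log(mW/\varepsilon))$ bits has unit cost. Let $\mathcal C=\mathcal C(m)\ge m$ bound the time of an MST computation on $m$ edges, with $\mathcal C(m)/m$ nondecreasing. On a word RAM where these integers occupy $O(1)$ words, $\mathcal C=O(m)$ deterministically [9].

## 3 Algorithm for approximating the KS solution

### 3.1 Algorithm construction

Let $x$ and $y$ be positive rational multiples of $c$ and $t$. Call a base $T$ *admissible* if $R_x(T)\le1$ and $R_y(T)\le1$, and assume that such a base exists. Given an integer $q\ge2$, we approximate all admissible bases to within $4/q$ in both coordinates. Put
$$\gamma=\frac1q,\quad K=128q^6,\quad L=\frac{2q}{K},\quad \delta=\frac{L}{72K},\quad \eta=K^{-4},\quad d=900K^3,\quad \kappa=\frac{\gamma}{2d}.$$
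We use the weights
$$w_s=y+sx\quad(\gamma\le s\le q),\qquad u=y+\gamma x=w_\gamma,\qquad v=x+\gamma y=\gamma w_q.$$
Comparison with an admissible base gives $R_y(T(w_s))+sR_x(T(w_s))\le1+s$. Hence
$$R_x(T(w_s))\le1+q\le KL.\tag{2}$$

The algorithm has three stages.

1. It divides $E$ into at most $K+1$ *blocks*, in each of which a swap changes $x$ by less than $L$.
2. It builds a chain of $K^{O(1)}$ bases from $T(u)$ to $T(v)$. Choosing one member of the chain for each block gives a *reference set*.
3. It searches the neighborhood of every reference set.

An efficient base may differ from all reference sets in an unbounded number of elements. Theorem 1 shows that it can nevertheless be replaced, at little loss, by a base within distance $d$ of one of them.

### 3.2 Algorithm statement

We begin with two monotonicity properties.

**Lemma 1.** *For any vectors $w$ and $g$, the base $T(w+g)$ is obtained from $T(w)$ by a sequence of swaps, each replacing some $f$ by some $e$ with $g_e<g_f$.*

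*Proof.* Transform $\prec_w$ into $\prec_{w+g}$ by transposing adjacent elements on which the two orders disagree. If $e$ moves in front of $f$, then $g_e<g_f$. By (M1), the transposition does not affect whether any other element is in the greedy base. So it either leaves that base unchanged or replaces $f$ by $e$. □

Call a base *reduced* if it has no swap replacing $f$ by $e$ with $x_e\le x_f$ and $e\prec_u f$. Every $T(w_s)$ is reduced, because these two conditions imply $e\prec_{w_s}f$. Any base becomes reduced after finitely many such swaps. These swaps increase neither $x$ nor $u$, and hence do not increase $v=\gamma u+(1-\gamma^2)x$.

**Lemma 2.** *If $T$ is reduced and $A=\{e:x_e\le\theta\}$, then $\operatorname{def}_T(A)\le\operatorname{def}_{T(u)}(A)$.*

*Proof.* Put $Y=T\cap A$. As $X$ runs through the prefixes of $\prec_u$, the number $r(X\cup Y)-r(X)$ goes from $|Y|$ to $0$. By submodularity it never increases.

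Let $e\in T(u)\cap A$, and let $X$ be the set of its predecessors. Then $X$ does not span $e$. However, $X\cup Y$ spans $e$. This is clear if $e\in T$. Otherwise, every element outside $A$ of the circuit in $T+e$ precedes $e$, since $T$ is reduced. The number therefore drops at each such $e$, which gives $|T(u)\cap A|\le|Y|$. □

The next lemma provides the blocks.

**Lemma 3.** *In time $K^{O(1)}\mathcal C$ we can compute integer vectors $a,b$ and a vector $x'$ satisfying $0\le b_e\le K$ and $Lb_e\le x'_e<L(b_e+1)$, such that the matroid $\mathcal M'$ of $a$-minimal bases has the following properties.*

1. *The difference $x'(T)-x(T)$ is the same for all bases of $\mathcal M'$.*
2. *$T(x)$ is a base of $\mathcal M'$ and minimizes $b$.*
3. *Every reduced base $T$ is a base of $\mathcal M'$ and has $R_b(T)\le K$.*

*Proof.* For $\sigma\in[0,L)$, put $z_e=\lfloor(x_e+\sigma)/L\rfloor$. Then $R_z(T(u))=z(T(u))-z(T(x))$ is a step function of $\sigma$ with $O(m)$ jumps. Its mean is $R_x(T(u))/L$, which is at most $K$ by (2).

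Repeatedly cut the current interval at its median jump, and keep a side on which the mean is at most $K$. With linear-time selection, this finds in $O(m)$ total time a $\sigma$ for which $R_z(T(u))\le K$.

Let $\Theta$ be the set of integers $\theta$ with $\operatorname{def}_{T(u)}(\{e:z_e\le\theta\})>0$. By (M4), $|\Theta|\le K$. For large $M$, the base $T(u+Mz)$ minimizes $z$, and by Lemma 1 it is at most $K$ swaps away from $T(u)$. So $\Theta$ can be read from the at most $2K$ elements in which these two bases differ. Define
$$b_e=|\{\theta\in\Theta:\theta<z_e\}|,\qquad a_e=z_e-b_e,\qquad x'_e=x_e+\sigma-La_e.$$

The bounds on $b$ and $x'$ and property 1 are immediate. Both $a_e$ and $b_e$ are nondecreasing functions of $x_e$, which gives property 2. Each sublevel set of $a$ has the form $\{e:z_e\le\theta\}$ with $\theta\notin\Theta$. For a reduced base $T$, Lemma 2 and (M4) thus give $R_a(T)=0$ and $R_b(T)=R_z(T)\le K$. □

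Until the end of the proof of Theorem 1, we work in $\mathcal M'$ and replace $x$ by $x'$, also inside $w_s$, $u$ and $v$. The bases $T(w_s)$ remain those computed in $\mathcal M$. By Lemma 3, this changes neither the weight differences between bases of $\mathcal M'$ nor their regrets for $x$, $b$ and $w_s$. The *blocks* are the sets $E_i=\{e:b_e=i\}$ for $0\le i\le K$.

A pair of bases $A,B$ is *small* if $|A\setminus B|\le216K^2$. It is *narrow* if both of the following hold:

- $|x(A)-x(B)|\le L$;
- $A\triangle B$ is contained in a subset $N$ of one block, and the $x$-values in $N$ lie in an interval of length $2\delta$.

A narrow pair may differ in arbitrarily many elements.

**Lemma 4.** *In time $K^{O(1)}\mathcal C$ we can compute bases $C_0,\dots,C_\ell$ and multipliers $\gamma=s_0\le\dots\le s_\ell=q$, with $\ell=K^{O(1)}$ and $s_{j+1}-s_j\le\eta$, such that every consecutive pair of bases is small or narrow and*
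$$R_{w_{s_j}}(C_j)\le3\eta KL,\qquad R_b(C_j)\le3K\qquad(0\le j\le \ell).$$

*Proof.* Both $\gamma$ and $q$ are multiples of $\eta$. For $s=\gamma,\gamma+\eta,\dots,q-\eta$, we build a chain from $T(w_s)$ to $T(w_{s+\eta})$, and we then concatenate these chains. The last member of the chain for $s$ receives the multiplier $s+\eta$, and the others receive $s$.

Consider the affine function
$$\Phi(T)=R_{w_s}(T)+\eta R_x(T)+\eta LR_b(T).$$
The optimality of $T(w_{s+\eta})$ and (2) give
$$R_{w_s}(T(w_{s+\eta}))\le\eta\,\big(x(T(w_s))-x(T(w_{s+\eta}))\big)\le\eta KL.$$
So $\Phi\le3\eta KL$ at both ends. We preserve this bound for every inserted base. It implies the two required inequalities, and also $R_x\le3KL$.

*Splitting a pair.* Let $A,B$ be consecutive bases, and let $I_1,I_2$ partition $B\setminus A$. For $k=1,2$, minimize $\Phi$ over the bases $C$ with $(A\cap B)\cup I_k\subseteq C\subseteq A\cup I_k$. By (M2), the two problems have feasible solutions whose values sum to $\Phi(A)+\Phi(B)$. The better optimum $C$ therefore satisfies $\Phi(C)\le\max\{\Phi(A),\Phi(B)\}$.

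Insert $C$ between $A$ and $B$. The entering sets of the two new pairs are $I_1$ and $I_2$, and their leaving sets partition $A\setminus B$. By symmetry, we may prescribe a partition of the leaving set instead.

*Localizing the pairs.* Group the elements into at most $72K(K+1)$ *cells* according to $\lfloor x_e/\delta\rfloor$. Each cell lies in one block. Split until each entering set lies in one cell, and then until each leaving set does. This takes $O(K^4)$ splits. For a resulting pair $A,B$, put $h=|A\setminus B|$. There are three cases.

- If the two cells lie in different blocks, then $h\le|b(A)-b(B)|\le3K$, and the pair is small.
- If the cell indices differ by at least 2, then $h\delta\le|x(A)-x(B)|\le3KL$. So $h\le216K^2$, and the pair is small.
- Otherwise, the union of the two cells is a set $N$ as in the definition of a narrow pair.

*Shortening the steps.* In the third case, suppose that $|x(A)-x(B)|>L$. Split the entering set as evenly as possible, and continue with a pair whose $x$-values enclose the original midpoint $(x(A)+x(B))/2$. When a single swap remains, we have a base whose $x$-value is within $2\delta\le L/4$ of that midpoint. Insert only this base.

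The two new gaps in $x$ are at least $L/4$ and sum to the old gap. Since the initial gap is at most $3KL$, at most $12K$ such insertions make all the resulting pairs narrow.

*Time.* A split needs two lexicographic MST computations, by $a$ and then by $\Phi$. They run in the graph obtained by contracting $A\cap B$ and deleting the edges outside $A\cup B$. During a midpoint search, each of these graphs is built from the previous one, and their sizes decrease geometrically. Each search thus costs $O(\mathcal C)$. □

For a base $S$ and a fixed block $E_i$, let $\mathcal N_S$ be the matroid on $E_i$ whose bases are the sets $B$ for which $(S\setminus E_i)\cup B$ is a base of $\mathcal M'$. The algorithm does not know $S$. The next lemma shows that the chain is useful in $\mathcal N_S$ all the same.

**Lemma 5.** *Let $R_b(S)\le K$. For each $j$, the matroid $\mathcal N_S$ has a base $B_j$ with $|B_j\triangle(C_j\cap E_i)|\le6K$ whose $w_{s_j}$-regret in $\mathcal N_S$ is at most $15\eta KL$.*

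*Proof.* Fix any order on $E_i$. For $Y\subseteq E\setminus E_i$, let $G(Y)$ be the greedy base of $(\mathcal M'/Y)|E_i$. By (M1), $Y\subseteq Y'$ implies $G(Y')\subseteq G(Y)$.

Write $E_<$, $E_\le$ and $E_>$ for the unions of the blocks with index $<i$, $\le i$ and $>i$. Put $Y'=E_<\cup(S\cap E_>)$. Then $G(Y')$ lies in both $G(S\setminus E_i)$ and $G(E_<)$. The sizes of these sets satisfy
$$\begin{aligned}
|G(S\setminus E_i)|&=|S\cap E_i|,\\
|G(E_<)|&=|S\cap E_i|+\operatorname{def}_S(E_\le)-\operatorname{def}_S(E_<),\\
|G(Y')|&=r(E)-r(Y')\ \ge\ |S\cap E_i|-\operatorname{def}_S(E_<).
\end{aligned}$$
By (M4), it follows that
$$|G(S\setminus E_i)\triangle G(E_<)|\le\operatorname{def}_S(E_<)+\operatorname{def}_S(E_\le)\le R_b(S).$$
The same holds for $C=C_j$, and $G(E_<)$ does not depend on the base. Hence, *for every order, the greedy bases of $\mathcal N_S$ and $\mathcal N_C$ differ in at most $4K$ elements.*

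Put $w=w_{s_j}$ and $\omega=3\eta KL$. Add a penalty $\lambda\ge0$ to the $w$-weight of each element outside $C$. Let $B_S(\lambda)$ and $B_C(\lambda)$ be the resulting greedy bases of $\mathcal N_S$ and $\mathcal N_C$, and let $g_S(\lambda)$ and $g_C(\lambda)$ be their penalized weights. These two functions are continuous and piecewise linear. Away from breakpoints,
$$g_S'(\lambda)=|B_S(\lambda)\setminus C|\le|B_C(\lambda)\setminus C|+4K=g_C'(\lambda)+4K.$$

The set $C\cap E_i$ is a base of $\mathcal N_C$ with regret at most $\omega$, and it pays no penalty. Therefore
$$g_C(0)+\lambda|B_C(\lambda)\setminus C|\le g_C(\lambda)\le g_C(0)+\omega.$$

Take $\lambda=\omega/K$ and $B_j=B_S(\lambda)$. Then $|B_C(\lambda)\setminus C|\le K$, so $|B_j\triangle(C\cap E_i)|\le4K+2K$. Integrating the inequality between the derivatives gives
$$w(B_j)\le g_S(\lambda)\le g_S(0)+\omega+4K\lambda=g_S(0)+5\omega.\qquad\square$$

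Call a base $B$ of $\mathcal N_S$ *close* if $|B\triangle(C_j\cap E_i)|\le450K^2$ for some $j$. Write $\Delta w=w(B)-w(S\cap E_i)$, and put $\zeta=\gamma/(2K)$.

**Lemma 6.** *If $R_b(S)\le K$, then one of the following holds.*

1. *Some close base has $\Delta u\le\zeta$ and $\Delta v\le\zeta$.*
2. *There are $s\in[\gamma,q]$ and two close bases, both with $\Delta w_s\le\zeta$, such that $0\le\Delta x\le2L$ for one and $-2L\le\Delta x\le0$ for the other.*

*Proof.* We join the bases $B_j$ of Lemma 5 by short steps. Fix $j$. If $C_j,C_{j+1}$ is a narrow pair whose set $N$ lies in $E_i$, use this $N$. Otherwise put $N=\emptyset$.

Start with $B=B_j$ and $B'=B_{j+1}$. While $B\triangle B'$ has an element outside $N$, apply (M2) to that element. We obtain $f\in B\setminus B'$ and $e\in B'\setminus B$, one of them outside $N$, such that $B-f+e$ and $B'-e+f$ are bases.

- If $w_{s_j}(e)\le w_{s_j}(f)$, replace $B$ by $B-f+e$. Its $w_{s_j}$-weight does not increase.
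- Otherwise, replace $B'$ by $B'-e+f$. Its $w_{s_{j+1}}$-weight increases by at most $\eta L$, because $|x_e-x_f|<L$.

Each step removes $e$ and $f$ from $B\triangle B'$ and changes $x$ by less than $L$.

If $N=\emptyset$, the process ends with $B=B'$ after at most $6K+216K^2\le222K^2$ steps.

Otherwise it ends after at most $12K$ steps, with $B\triangle B'\subseteq N$ and
$$|B\triangle(C_j\cap E_i)|+|B'\triangle(C_{j+1}\cap E_i)|\le36K.$$
Let $\xi_e=x_e-\min_{f\in N}x_f$ on $N$, and let $\xi_e=0$ elsewhere, so that $0\le\xi_e\le2\delta$. Two sets of equal size that agree outside $N$ have the same difference in $x$ as in $\xi$. Consequently,
$$|x(B)-x(B')|\le|x(C_j)-x(C_{j+1})|+36K\cdot2\delta\le2L.$$

List the successive values of $B$, followed by those of $B'$ in reverse order. Give them the multipliers $s_j$ and $s_{j+1}$ respectively. Doing this for all $j$ produces a sequence of close bases from $B_0$ to $B_\ell$. Consecutive terms differ by at most $2L$ in $x$ and by at most $\eta$ in their multipliers. For its own multiplier, each term has regret in $\mathcal N_S$ at most
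$$15\eta KL+222K^2\eta L\le237K^2\eta L.$$
Note also that $239K^2\eta L=239L/K^2\le\zeta$.

If $B_0$ has $\Delta x\le0$, it satisfies alternative 1, since $u=w_\gamma$ and $v=\gamma u+(1-\gamma^2)x$. If $B_\ell$ has $\Delta x\ge0$, it satisfies alternative 1, since $v=\gamma w_q$ and $u=w_q-(q-\gamma)x$.

In the remaining case, there are two consecutive terms with $\Delta x\ge0$ and $\Delta x\le0$. Both have $|\Delta x|\le2L$. Let $s$ be the multiplier of the first. Using $s$ for the second adds at most $2\eta L$ to its weight difference, so alternative 2 holds. □

A *reference set* is a set $H=\bigcup_{i=0}^K(C_{j_i}\cap E_i)$ with $j_0,\dots,j_K\in\{0,\dots,\ell\}$. It need not be a base. There are $2^{O(K\log K)}$ reference sets.

**Theorem 1.** *For every base $T$ of $\mathcal M$, there are a base $S$ and a reference set $H$ such that*
$$|S\triangle H|\le d,\qquad u(S)\le u(T)+2\gamma,\qquad v(S)\le v(T)+2\gamma,$$
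*where $u$ and $v$ are the original weights of Section 3.1.*

*Proof.* Make $T$ reduced, which increases neither $u$ nor $v$, and start with $S=T$. By Lemma 3, $S$ is a base of $\mathcal M'$ with $R_b(S)\le K$.

For $i=0,\dots,K$ in turn, replace $S\cap E_i$ by a close base given by Lemma 6 for the current $S$. This preserves $b(S)$, so the lemma remains applicable. It also leaves the other blocks unchanged. At the end, $S$ is within distance $450K^2(K+1)\le d$ of a reference set.

It remains to choose between the two bases in alternative 2. We have
$$\Delta u=\Delta w_s+(\gamma-s)\Delta x,\qquad \Delta v=\gamma\,\Delta w_s+(1-\gamma s)\Delta x.$$
So in step $i$ we have $(\Delta u,\Delta v)\le(\zeta,\zeta)+p_i$ coordinatewise, where $p_i=0$ in alternative 1 and $p_i=\Delta x\,(\gamma-s,\,1-\gamma s)$ in alternative 2. The Euclidean norm of $p_i$ is at most $4qL$.

Both signs of $\Delta x$ are available, so we can ensure that $\langle p_i,\ p_0+\dots+p_{i-1}\rangle\le0$. Then
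$$\Big\|\sum_ip_i\Big\|^2\le(K+1)(4qL)^2\le\frac{128q^4}{K}=\gamma^2.$$
Since $(K+1)\zeta\le\gamma$, each of $u$ and $v$ increases by at most $2\gamma$ in total. □

We now return to $\mathcal M$ and the original weights. The search around a reference set rests on a quantitative form of the cut and cycle rules.

**Lemma 7.** *Let $U,V$ be integer vectors and let $\Gamma=R_U(T(V))+R_V(T(U))$. In time $(\Gamma+2)^{O(1)}\mathcal C$ we can find a set $F$ with $|F|\le2\Gamma$ that has the following property. For every base $S$, some base $S'$ satisfies $U(S')\le U(S)$, $V(S')\le V(S)$ and $S'\triangle T(U)\subseteq F$.*

*Proof.* Put $z=V-U$. For each integer $\theta$, define
$$T^+_\theta=T(\max\{U,V-\theta\}),\qquad T^-_\theta=T(\min\{U,V-\theta\}),$$
with maxima and minima taken entrywise. Let $F$ consist of the elements $e$ that lie in $T^+_\theta\setminus T(U)$ or in $T(U)\setminus T^-_\theta$ for $\theta=z_e$.

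Starting from $S$, repeatedly swap an element for one that precedes it in both $\prec_U$ and $\prec_V$. This ends with a base $S'$ that is no worse in either weight. Let $z_e=\theta$.

- The predecessors of $e$ for $\max\{U,V-\theta\}$ are the elements that precede it in both orders. If $e\in S'$, they do not span $e$, for otherwise one of them could replace it. Hence $e\in T^+_\theta$.
- The predecessors of $e$ for $\min\{U,V-\theta\}$ are the elements that precede it in at least one order. If $e\notin S'$, they include all other elements of the circuit in $S'+e$. Hence $e\notin T^-_\theta$.

Thus $S'\triangle T(U)\subseteq F$.

Each weight vector defining $T_\theta^\pm$ has the form $U+\varphi(z)$, where $\varphi(z)$ and $z-\varphi(z)$ are nondecreasing in $z$. Applying Lemma 1 twice gives a sequence of swaps from $T(U)$ through $T^\pm_\theta$ to $T(V)$, each of which lowers $z$. The total decrease is $z(T(U))-z(T(V))=\Gamma$.

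In any such sequence, the number of swaps replacing $f$ by $e$ with $z_e\le\theta<z_f$ equals
$$D(\theta)=|\{e\in T(V):z_e\le\theta\}|-|\{e\in T(U):z_e\le\theta\}|.$$
In particular, $D(\theta)\ge0$ and $\sum_\theta D(\theta)=\Gamma$. At most $D(\theta)$ elements of $z$-value $\theta$ enter along the sequence, and at most $D(\theta-1)$ leave. Summing over $\theta$ gives $|F|\le2\Gamma$.

Only the at most $2\Gamma$ values $\theta$ with $D(\theta)+D(\theta-1)>0$ contribute to $F$. They can be read from $T(U)\triangle T(V)$, which has at most $2\Gamma$ elements. Each of them requires two MST computations. □

---

**Procedure 1** COVER$(x,y,q)$

**Input:** Vectors $x,y$ for which an admissible base exists, and an integer $q\ge2$.
**Output:** A list of bases.

1. Compute the blocks (Lemma 3) and the chain (Lemma 4).
2. **For** each reference set $H$:
   - Put $U_e=\lfloor u_e/\kappa\rfloor-1$ for $e\in H$ and $U_e=\lfloor u_e/\kappa\rfloor+2$ for $e\notin H$. Define $V$ from $v$ in the same way.
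   - Compute $\Gamma=R_U(T(V))+R_V(T(U))$.
   - **If** $\Gamma\le6q/\kappa$, compute $F$ (Lemma 7) and list all bases that agree with $T(U)$ outside $F$.
3. **Return** the list.

---

**Algorithm 1** Approximate the KS solution over all bases

**Input:** Weights $c,t$ and $\varepsilon\in(0,1]$.
**Output:** A base.

1. Compute $P_{\max}$ and $Q_{\max}$. If they are zero, return a base minimizing both objectives.
2. Compute $\mu$ from (1) with one MST computation.
3. Put $x=c/(\mu P_{\max})$, $y=t/(\mu Q_{\max})$ and $q=\lceil8/\varepsilon\rceil$.
4. **Return** a base of least KS value in COVER$(x,y,q)$.

---

**Theorem 2.** *For every instance of the BSTP and every $\varepsilon\in(0,1]$, Algorithm 1 deterministically returns a spanning tree with KS value at most $(1+\varepsilon)\rho^*$, in time $2^{\mathrm{poly}(1/\varepsilon)}\,\mathcal C$. For fixed $\varepsilon$, this is $O(m)$ on the word RAM of Section 2.2.*

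*For a matroid given by an independence oracle, the same guarantee holds with $2^{\mathrm{poly}(1/\varepsilon)}m$ queries and $2^{\mathrm{poly}(1/\varepsilon)}m\log m$ other operations.*

*Proof.* We first show that, for each admissible $T$, Procedure 1 lists a base $S'$ with
$$R_x(S')\le R_x(T)+4\gamma,\qquad R_y(S')\le R_y(T)+4\gamma.\tag{3}$$

Take $S$ and $H$ from Theorem 1, and consider the iteration for $H$. On bases, the nonnegative functions $\bar u=R_y+\gamma R_x$ and $\bar v=R_x+\gamma R_y$ differ from $u$ and $v$ by constants.

We have $U_e-u_e/\kappa\in[1,2]$ outside $H$, and $u_e/\kappa-U_e\in[1,2]$ on $H$. So adding a suitable constant to $\kappa U(\cdot)$ gives a function $\bar U$ such that, for every base $B$,
$$\bar u(B)+\kappa|B\triangle H|\ \le\ \bar U(B)\ \le\ \bar u(B)+2\kappa|B\triangle H|.$$
Define $\bar V$ in the same way. Since $\bar u\le q\bar v$, $\bar v\le q\bar u$ and $q\ge2$, we have $\bar U\le q\bar V$ and $\bar V\le q\bar U$.

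As $2\kappa d=\gamma$, Theorem 1 gives
$$\bar U(S)\le\bar u(T)+3\gamma\le3,\qquad \bar V(S)\le\bar v(T)+3\gamma\le3.$$
It follows that
$$\kappa R_U(T(V))\le\bar U(T(V))\le q\bar V(T(V))\le q\bar V(S)\le3q.$$
The same bound holds with $U$ and $V$ exchanged. Hence $\Gamma\le6q/\kappa$, and $H$ passes the test.

By Lemma 7, the list contains a base $S'$ that is no worse than $S$ for $U$ and $V$. Therefore
$$R_y(S')\le\bar U(S')\le\bar U(S)\le R_y(T)+\gamma R_x(T)+3\gamma\le R_y(T)+4\gamma.$$
The bound on $R_x(S')$ is symmetric. This proves (3).

Now let $T$ attain $\rho^*$. By (1), $T$ is admissible for the vectors chosen in Algorithm 1. Then (3) and (1) give
$$\rho(S')\le\rho^*+4\gamma\mu\le(1+8\gamma)\rho^*\le(1+\varepsilon)\rho^*.$$

The blocks and the chain cost $K^{O(1)}\mathcal C$. There are $2^{O(K\log K)}$ reference sets. Each one that passes the test has $\Gamma\le12q^2d=O(q^{20})$, and we examine at most $2^{2\Gamma}$ subsets for it, in $O(m)$ time each. After clearing denominators, all weights have $O(\log(mW/\varepsilon))$ bits, including those that encode lexicographic orders. The total time is $2^{O(\varepsilon^{-20})}\mathcal C$.

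The correctness proof used only matroid properties. For a general matroid, an MST computation on $k$ elements becomes a greedy computation in a minor, with $O(k)$ queries and $O(k\log k)$ other operations. This gives the last assertion. □

The returned tree is not claimed to be efficient. However, the procedure approximates every efficient solution.

**Corollary 1.** *Within the bounds of Theorem 2, we can list $2^{\mathrm{poly}(1/\varepsilon)}$ bases such that, for every efficient base $T$, some listed base $S$ has*
$$P(S)\le P(T)+\varepsilon P_{\max},\qquad Q(S)\le Q(T)+\varepsilon Q_{\max}.$$

*Proof.* Every efficient base is admissible for $x=c/P_{\max}$ and $y=t/Q_{\max}$. Apply (3) with $q=\lceil4/\varepsilon\rceil$. □

Apart from the trivial case in step 1, Theorem 2 uses $P_{\max}$ and $Q_{\max}$ only as positive scale factors. Replacing both by 1 gives the same guarantee for min-max regret with two scenarios.

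## 4 Computational limits

We have not optimized the constants, which are too large for practical use, and we report no experiments. For general matroids, however, the dependence on $1/\varepsilon$ cannot be made polynomial. The proof adapts the hidden-base construction of Doron-Arad, Kulik and Shachnai [5].

**Proposition 2.** *Let $k\ge 2$ be even and $\varepsilon=k^{-2}$. A deterministic algorithm that finds a base with KS value at most $(1+\varepsilon)\rho^*$ in every matroid on $2k$ elements needs $2^{\Omega(1/\sqrt\varepsilon)}$ independence queries in the worst case.*

*Proof.* Let $E=\{1,\dots,2k\}$, $c_e=e$ and $t_e=2k+1-e$. Call a $k$-set *balanced* if its cost is $k(2k+1)/2$. Unions of $k/2$ pairs $\{e,2k+1-e\}$ are balanced, so there are at least $\binom{k}{k/2}$ balanced sets.

No two balanced sets differ by a single exchange. Removing any family of them from the $k$-subsets of $E$ therefore leaves the bases of a (sparse paving) matroid, in which all smaller sets are independent. Each such matroid has $P_{\max}=Q_{\max}=k^2$. A balanced base has KS value $1/2$, and every other base has value at least $1/2+k^{-2}>(1+\varepsilon)/2$.

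Run the algorithm with all balanced sets removed. If it fails to query some balanced set, it returns the same unbalanced base when that set is restored. This violates the guarantee. □

## 5 Conclusion

For every fixed accuracy, the KS value of the BSTP over all spanning trees can be approximated in the time of a constant number of MST computations. The key step is Theorem 1: a family of reference sets, whose size depends only on the accuracy, accounts for the whole Pareto front up to a bounded number of exchanges.

Two questions remain. Proposition 2 does not apply to graphs, so a running time of $\mathrm{poly}(1/\varepsilon)\,m$ may be possible for spanning trees. Our proof is also limited to two objectives, and we do not know whether a linear-time scheme exists for three or more.

## References

1. H. Aissi, C. Bazgan and D. Vanderpooten. Approximation of min-max and min-max regret versions of some combinatorial optimization problems. *Eur. J. Oper. Res.* **179**, 2007.
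2. H. Aissi, C. Bazgan and D. Vanderpooten. General approximation schemes for min-max (regret) versions of some (pseudo-)polynomial problems. *Discrete Optim.* **7**, 2010.
3. N. Bansal and V. Nagarajan. Approximation-friendly discrepancy rounding. arXiv:1512.02254, 2015.
4. C. Chekuri, J. Vondrák and R. Zenklusen. Dependent randomized rounding via exchange properties of combinatorial structures. *Proc. FOCS*, 2010.
5. I. Doron-Arad, A. Kulik and H. Shachnai. Lower bounds for matroid optimization problems with a linear constraint. arXiv:2307.07773, 2023.
6. I. Doron-Arad, H. Shachnai and G. Shmerler. Tight approximation results for matroid optimization with a linear constraint. arXiv:2609.28708, 2026.
7. F. Eisenbrand, L. Rohwedder and K. Węgrzycki. Sensitivity, proximity and FPT algorithms for exact matroid problems. arXiv:2404.03747, 2024.
8. D. Fernández-Baca and G. Slutzki. Linear-time algorithms for parametric minimum spanning tree problems on planar graphs. *Theoret. Comput. Sci.* **181**, 1997.
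9. M. L. Fredman and D. E. Willard. Trans-dichotomous algorithms for minimum spanning trees and shortest paths. *J. Comput. Syst. Sci.* **48**, 1994.
10. F. Grandoni, R. Ravi, M. Singh and R. Zenklusen. New approaches to multi-objective optimization. *Math. Program.* **146**, 2014.
11. C. Greene. A multiple exchange property for bases. *Proc. Amer. Math. Soc.* **39**, 1973.
12. R. Hassin and A. Levin. An efficient polynomial time approximation scheme for the constrained minimum spanning tree problem using matroid intersection. *SIAM J. Comput.* **33**, 2004.
13. D. S. Hochbaum and W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *J. ACM* **32**, 1985.
14. E. Kalai and M. Smorodinsky. Other solutions to Nash's bargaining problem. *Econometrica* **43**, 1975.
15. P. Kouvelis and G. Yu. *Robust Discrete Optimization and Its Applications*. Kluwer, 1997.
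16. R. Nagahisa and M. Tanaka. An axiomatization of the Kalai-Smorodinsky solution when the feasible sets can be finite. *Soc. Choice Welf.* **19**, 2002.
17. T. L. Nguyen, V. H. Nguyen, M. H. Nguyen and T. V. T. Vu. On the Kalai-Smorodinsky solutions for Bi-objective Spanning Tree Problem. Preprint hal-04637851, 2024.
18. J. Oxley. *Matroid Theory*, 2nd edition. Oxford University Press, 2011.
19. C. H. Papadimitriou and M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. *Proc. FOCS*, 2000.
20. R. Ravi and M. X. Goemans. The constrained minimum spanning tree problem. *Proc. SWAT*, 1996.
21. F. Sourd and O. Spanjaard. A multiobjective branch-and-bound framework: Application to the biobjective spanning tree problem. *INFORMS J. Comput.* **20**, 2008.
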